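# Improving the $k_n$-NN Rate of Convergence under Averaged Smoothness of Order Above Two and a Density Bounded Above and Below

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a cube in $R^d$, $d\ge2$, let the response have a bounded conditional second moment, let the regression function differ from its averages over balls of radius $r$ by at most $Kr^\alpha$, and let the observations have an unknown density bounded away from zero and infinity. For the $L_2$ error on an interior cube, the $k_n$-NN rate $n^{-\alpha/(2\alpha+d)}$ is shown to be minimax if and only if $\alpha\le2$. The minimax exponent is $\alpha/(2\alpha+d-2)$ for $3\le\alpha\le4$, and for $2<\alpha\le4$ if the density is Lipschitz. For each $\alpha>2$, polynomially many unlabeled observations yield the rate $n^{-1/2+\epsilon}$.**

## Introduction

Stone [1] established the universal consistency of nearest neighbor (NN) regression. Györfi [2] obtained the rate $n^{-\alpha/(2\alpha+d)}$ in probability for an arbitrary distribution $\mu$ of the observations. His condition compares the regression function with its $\mu$-averages over balls, and its order $\alpha$ may be any positive number. Chaudhuri and Dasgupta [3] used a condition of the same kind for classification in metric spaces; for further developments see [4], [5]. Györfi's exponent coincides with the optimal one for Hölder classes (Stone [6]). This suggests that it cannot be improved, whether or not a density exists.

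We show that this is true only up to $\alpha=2$. Above that order, if the constant in the condition is bounded and the density is bounded above and below, the positions of the observations carry information about the regression function. An estimate which uses this information is polynomially faster, with no additional data and no smoothness of the density. For $3\le\alpha\le4$ the optimal gain amounts to replacing $d$ by $d-2$. With enough unlabeled observations, the dimension disappears from the exponent.

Our estimate is related to harmonic label propagation (Zhu, Ghahramani, and Lafferty [7]; Bousquet, Chapelle, and Hein [8]). Lafferty and Wasserman [9] found that such regularization does not by itself improve minimax rates, while Singh, Nowak, and Zhu [10] obtained gains under cluster assumptions. Here there are no clusters. The differential equation (4) below appears in Bose's work [11] on the exact weighted mean value property. The eigenfunctions of the associated operator were estimated by García Trillos, Li, and Venkatraman [12]. The exponent that we find is also the one for estimating a density of smoothness $\alpha-1$ in Wasserstein distance (Niles-Weed and Berthet [13]).

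## Regression Estimate

Let $(X,Y)$ take values in $R^d\times R$, $d\ge2$. Write $\mu$ for the distribution of $X$, and put $m(z)\triangleq\mathbf E(Y\mid X=z)$. The data are $n$ independent copies of $(X,Y)$ and $N-n\ge0$ further independent copies of $X$. The usual problem is the case $N=n$. For the closed Euclidean ball $S_{z,r}$ put

$$A_rm(z)\triangleq\frac1{\mu(S_{z,r})}\int_{S_{z,r}}m\,d\mu .$$

Let $U=(0,1)^d$ and $U_0=[1/4,3/4]^d$, and fix $K>0$, $B\ge2$. Let $\mathcal G_\alpha$ be the class of distributions such that, for $z\in U$ mod $\mu$,

$$\mathbf E(Y^2\mid X=z)\le B,\tag{1}$$

$$|A_rm(z)-m(z)|\le Kr^\alpha\quad\text{whenever }S_{z,r}\subset U.\tag{2}$$

Let $\mathcal D_\alpha\subset\mathcal G_\alpha$ be the subclass in which $\mu$ has on $U$ a density $p$ with

$$1/B\le p\le B.\tag{3}$$

Let $\mathcal L_\alpha\subset\mathcal D_\alpha$ be the subclass in which $p$ is also Lipschitz with constant $B$. Nothing is assumed outside $U$. The risk of an estimate is

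$$\mathcal R(\hat m)\triangleq\Big(\mathbf E\int_{U_0}(\hat m-m)^2d\mu\Big)^{1/2}.$$

The following observation motivates the construction. Averaging $j$ times over balls of radius $r$ costs a bias of order $jr^\alpha$ and spreads the weights over a distance $r\sqrt j$. A single average over that distance is allowed a bias of order $j^{\alpha/2}r^\alpha$. Repeated averaging is therefore preferable when $\alpha>2$. For smooth $p$ and $m$, Taylor's formula shows that (2) then implies

$$p\,\Delta m+2\nabla p\cdot\nabla m=0,\qquad\text{that is,}\qquad \operatorname{div}(p^2\nabla m)=0.\tag{4}$$

We use the responses only in a coarse histogram, and recover the finer scales from an empirical version of (4).

Put $\tau=1/\log N$, $J=\lceil\log^3N\rceil$, and $N_1=\lfloor N/(4J)\rfloor$. Let $h$ be the smallest integer power of 2 with $N_1h^d\ge1$. Let $s$ and $\ell$ be the largest integer powers of 2 with

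$$s\le N^{-1/(2\alpha+d-2)},\qquad \ell\le\min\Big\{\big(N^{2(\alpha-2)/d}/n\big)^{1/(d+4)},\ (\log N)^{-4}\Big\}.\tag{5}$$

For $\alpha>2$ and large $N$ we have $h\le s\le\ell$.

Partition $R^d$ into dyadic cubes $Q$ of side $\ell$, and let $Q(x)$ be the one containing $x$. Let $f$ be the histogram regression estimate on this partition, computed from $\lfloor n/2\rfloor$ labeled pairs and equal to zero on empty cells. From the other observations form $2J$ disjoint groups of size $N_1$, with empirical measures $\mu_k',\mu_k''$, $1\le k\le J$.

Fix a smooth, radial, radially nonincreasing probability density $\kappa$ supported in the unit ball, and put $\kappa_h=h^{-d}\kappa(\cdot/h)$. With $\chi$ denoting the indicator, define

$$\begin{aligned}R_k(g,f;w)\triangleq\iint\Big[&\ell^{-d-2}\chi_{\{Q(x)=Q(y)\}}\big(f(x)-g(x)\big)w(y)\\&-\frac{\kappa_h(x-y)}{2h^2}\big(g(x)-g(y)\big)\big(w(x)-w(y)\big)\Big]\mu_k'(dx)\,\mu_k''(dy).\end{aligned}\tag{6}$$

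Take an orthonormal tensor product Daubechies basis of class $C^q$ with $q$ vanishing moments, $q>\alpha$. Let $\{\psi_\lambda\}$ consist of the scaling functions of scale $\ell$ and the wavelets of scales $\ell,\ell/2,\dots,h$. Write $t_\lambda$ for the scale of $\psi_\lambda$. Put $g_0=0$ and

$$g_k=g_{k-1}+\tau\sum_\lambda t_\lambda^2\,R_k(g_{k-1},f;\psi_\lambda)\,\psi_\lambda,\qquad k=1,\dots,J.\tag{7}$$

Each sum has finitely many nonzero terms. The estimate $m_n^*$ is the part of the expansion of $g_J$ with $t_\lambda\ge s$. It does not depend on $K$, $B$, or $U$. Recursion (7) is a stochastic gradient method with the wavelet preconditioner known in numerical analysis (Dahmen and Kunoth [14]).

*Theorem 1:* Let $\alpha>2$ and $\epsilon>0$. For all large $n$ and all $N\ge n$,

$$\sup_{\mathcal D_\alpha}\mathcal R(m_n^*)\le N^\epsilon\Big(n^{-1/2}+n^{-\frac2{d+4}}N^{-\frac{\alpha-2}{d+4}}+N^{-\frac\alpha{2\alpha+d-2}}\Big).\tag{8}$$

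For $N=n$ and all large $n$,

$$\sup_{\mathcal L_\alpha}\mathcal R(m_n^*)\le n^{-\frac\alpha{2\alpha+d-2}+\epsilon},\tag{9}$$

provided that, when $\alpha<3$, the first entry of the minimum in (5) is replaced by $s^{1-2/d}$. Both assertions also hold for any open cube $U$ and compact cube $U_0\subset U$.

*Theorem 2:* The following hold for large $n$, with constants independent of $n$ and $N$.

a) If $2<\alpha\le4$, every estimate satisfies
$$\sup_{\mathcal L_\alpha}\mathcal R(\hat m)\ge c\big(n^{-1/2}+N^{-\alpha/(2\alpha+d-2)}\big).$$

b) If $2<\alpha\le4$ and $k_n$ is a deterministic sequence with $k_n/n\to0$, the $k_n$-NN estimate $m_n$ satisfies
$$\sup_{\mathcal L_\alpha}\mathcal R(m_n)\ge cn^{-\alpha/(2\alpha+d)}.$$

c) For every $N\ge n$, the minimax risk has exact order $n^{-\alpha/(2\alpha+d)}$ on $\mathcal G_\alpha$ for all $\alpha>0$, and on $\mathcal D_\alpha$ and $\mathcal L_\alpha$ for $\alpha\le2$.

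For $N=n$ the minimax exponents are therefore as follows.

| Order | $\mathcal G_\alpha$ | $\mathcal D_\alpha$ | $\mathcal L_\alpha$ |
|---|---|---|---|
| $0<\alpha\le2$ | $\frac\alpha{2\alpha+d}$ | $\frac\alpha{2\alpha+d}$ | $\frac\alpha{2\alpha+d}$ |
| $2<\alpha<3$ | $\frac\alpha{2\alpha+d}$ | between $\frac\alpha{d+4}$ and $\frac\alpha{2\alpha+d-2}$ | $\frac\alpha{2\alpha+d-2}$ |
| $3\le\alpha\le4$ | $\frac\alpha{2\alpha+d}$ | $\frac\alpha{2\alpha+d-2}$ | $\frac\alpha{2\alpha+d-2}$ |
| $\alpha>4$ | $\frac\alpha{2\alpha+d}$ | at least $\frac\alpha{2\alpha+d-2}$ | at least $\frac\alpha{2\alpha+d-2}$ |

On $\mathcal L_\alpha$ the exponent jumps at $\alpha=2$ from $2/(d+4)$ to $2/(d+2)$. We have not determined the exact exponent in the entries where only bounds are given.

If $\alpha>2$ and $N=\lceil n^\gamma\rceil$ with

$$\gamma=\max\Big\{\frac d{2\alpha-4},\ \frac{2\alpha+d-2}{2\alpha}\Big\},$$

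then (8) gives the rate $n^{-1/2+\epsilon}$ on $\mathcal D_\alpha$. For $\alpha\le2$, no number of unlabeled observations changes the rate.

*Corollary 1:* Let $\alpha>2$ and $N=n$. Suppose that $\mu$-almost every point has a neighborhood $U$ on which (1)–(3) hold, with constants depending on the neighborhood. Then, with the parameters (5),

$$n^\rho\,|m_n^*(X)-m(X)|\to0\quad\text{in probability, for each }\rho<\frac{\alpha}{d+\max\{4,2\alpha-2\}}.$$

Indeed, finitely many cubes $U_0$ to which (8) applies cover all but an arbitrarily small part of the mass of $\mu$. On each of them Markov's inequality applies.

## Decision Rule

Let the label $\Theta$ take values in $\{1,\dots,M\}$, with *a posteriori* probabilities $P_i(z)$, and put $L^*(z)\triangleq1-\max_iP_i(z)$. Let $P_{i,n}^*$ be the above estimate for the response $\chi_{\{\Theta=i\}}$. Decide for the first index maximizing $P_{i,n}^*(z)$, and let $L_n(z)$ be the probability of error given the data and $X=z$. The inequality

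$$L_n-L^*\le\sum_i|P_{i,n}^*-P_i|,$$

used in [2], gives the following.

*Corollary 2:* If (3) holds and every $P_i$ satisfies (2) with $\alpha>2$, then for large $n$

$$\mathbf E\int_{U_0}(L_n-L^*)\,d\mu$$

is at most $M$ times the right side of (8).

## Proof

Until the end of the proof of Theorem 1, the distribution belongs to $\mathcal D_\alpha$, $N$ is large, and $\beta\in(2,\alpha)$ is a fixed noninteger. The constants $c,C>0$ do not depend on $n$, $N$, or the distribution. The norm $\|\cdot\|$ is that of $L_2(R^d)$. We put $p=1$ outside $U$, so that (3) holds everywhere. This extension is used only in the analysis.

Let $V$ be the closed span of the $\psi_\lambda$, with the Hilbert norm

$$\Big\|\sum a_\lambda\psi_\lambda\Big\|_*^2\triangleq\sum t_\lambda^{-2}a_\lambda^2.$$

Clearly $\|g\|\le\ell\|g\|_*$. The wavelet characterization of the Sobolev spaces $H^1$ and $H^2$ (Meyer [15]), rescaled by $\ell$, gives for $g\in V$

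$$c\|g\|_*^2\le\|\nabla g\|^2+\ell^{-2}\|g\|^2\le C\|g\|_*^2,\qquad\|\nabla^2g\|\le Ch^{-1}\|g\|_*.\tag{10}$$

The supports at each scale have bounded overlap, so

$$\sum_\lambda t_\lambda^2\big(|\nabla\psi_\lambda(x)|^2+\ell^{-2}\psi_\lambda(x)^2\big)\le Ch^{-d}\quad\text{for all }x.\tag{11}$$

Finally, the wavelet coefficients of scale $t$ of a function with bounded $C^\beta$ norm are $O(t^{\beta+d/2})$ [15]. Hence, for $t\le\ell$, the part $\varrho_t$ of its expansion with scales below $t$ satisfies

$$|\varrho_t|\le Ct^\beta,\qquad|\nabla\varrho_t|\le Ct^{\beta-1}.\tag{12}$$

We first show that $m$ is smooth, although $p$ need not be.

*Lemma 1:* A version of $m$ satisfies $\|m\|_{C^\beta(U')}\le C(U')$ on each compact cube $U'\subset U$.

*Proof:* The function $\kappa_r$ is a positive mixture of indicators of centered balls of radii at most $r$. Thus (2) gives

$$\Big|\int\kappa_r(z-x)\big(m(x)-m(z)\big)p(x)\,dx\Big|\le Kr^\alpha(\kappa_r*p)(z)\tag{13}$$

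for almost all $z$ with $S_{z,r}\subset U$.

For small $r$, the function $m^{(r)}\triangleq(\kappa_r*(pm))/(\kappa_r*p)$ is therefore within $Kr^\alpha$ of $m$ almost everywhere on $U'$. By (1) and (3), its $C^j(U')$ norm is at most $C_jr^{-j}$ for every $j$. For $j>\beta$, the interpolation inequality $\|g\|_{C^\beta}\le C\|g\|_\infty^{1-\beta/j}\|g\|_{C^j}^{\beta/j}$ yields

$$\|m^{(r)}-m^{(r/2)}\|_{C^\beta(U')}\le C_jr^{\alpha-\beta-\alpha\beta/j}.$$

Choose $j$ so that the exponent is positive, and sum over dyadic $r$. ∎

Fix compact cubes $U_0\subset U_1\subset U_2\subset U$, each in the interior of the next. Multiplying $m$ by a smooth cutoff, we get a compactly supported $m^\circ$ with bounded $C^\beta$ norm and $m^\circ=m$ on $U_2$. Let $\bar m$ be its $L_2$ projection on $V$. Let $\zeta$ be a smooth function, equal to 1 on $U_1$ and supported in the interior of $U_2$. Introduce the forms

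$$\mathcal E(g,w)\triangleq\frac1{2h^2}\iint\kappa_h(x-y)\big(g(x)-g(y)\big)\big(w(x)-w(y)\big)p(x)p(y)\,dx\,dy,$$

$$\mathcal F(g,w)\triangleq\ell^{-d-2}\sum_Q\int_Qgp\int_Qwp,\qquad\mathcal A\triangleq\mathcal E+\mathcal F.$$

*Lemma 2:* For $g\in V$, we have $c\|g\|_*^2\le\mathcal A(g,g)\le C\|g\|_*^2$.

*Proof:* The upper bound follows from (10), since $\mathcal E(g,g)\le C\|\nabla g\|^2$ and $\mathcal F(g,g)\le C\ell^{-2}\|g\|^2$.

For the lower bound, note that $1-\hat\kappa(\xi)\ge c\min\{|\xi|^2,1\}$. By (3) and Plancherel's theorem,

$$\mathcal E(g,g)\ge c\int\min\{|\xi|^2,h^{-2}\}\,|\hat g(\xi)|^2d\xi.$$

Split the frequencies at $|\xi|=L/h$, where $L\ge1$. By (10),

$$\|\nabla g\|^2\le CL^2\mathcal E(g,g)+CL^{-2}\|g\|_*^2.$$

Poincaré's inequality on each $Q$, together with (3), gives

$$\ell^{-2}\|g\|^2\le C\|\nabla g\|^2+C\mathcal F(g,g).$$

Hence $\|g\|_*^2\le CL^2\mathcal A(g,g)+CL^{-2}\|g\|_*^2$. Take $L$ large. ∎

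*Lemma 3:* For $w\in V$, we have $|\mathcal E(\bar m,\zeta w)|\le Cb_0\|w\|_*$ with $b_0=\ell h^{\beta-2}$. On $\mathcal L_\alpha$ with $\alpha<3$, the same holds with $b_0=h^{\beta-1}$.

*Proof:* By (12) and the Cauchy–Schwarz inequality,

$$|\mathcal E(\bar m-m^\circ,\zeta w)|\le Ch^{\beta-1}\|w\|_*.$$

This suffices in both cases, since $h\le\ell$. It remains to treat $m^\circ$.

For Lipschitz $\varphi$ supported in the interior of $U_2$ and small $r$, put

$$I_r(\varphi)\triangleq\iint\kappa_r(y)\varphi(x+y)\big(m(x+y)-m(x)\big)p(x)\,dx\,dy.$$

The same definition makes sense for bounded $\varphi$. By (13), $|I_r(\varphi)|\le Cr^\alpha\int|\varphi|$. By symmetry, $\mathcal E(m^\circ,\zeta w)=h^{-2}I_h(p\zeta w)$. Since $\int|p\zeta w|\le C\ell\|w\|_*$, the first assertion follows.

Now let $p$ and $\varphi$ be Lipschitz, and let $\beta<\alpha<3$. Put $\|\varphi\|_{1,1}=\int(|\varphi|+|\nabla\varphi|)$ and

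$$S(\varphi)\triangleq\int p\,(2\nabla m\cdot\nabla\varphi+\varphi\Delta m).$$

Let $\Psi$ be the compactly supported radial function with $\nabla\Psi(y)=-y\kappa(y)$, and put $\Psi_r=r^{-d}\Psi(\cdot/r)$. Integration by parts gives $\sigma\triangleq\int\Psi=\int y_1^2\kappa(y)\,dy$. We claim that

$$I_r(\varphi)=\tfrac12r^2S(\Psi_r*\varphi)+O\big(r^{\beta+1}\|\varphi\|_{1,1}\big).\tag{14}$$

To prove this, insert

$$m(x+y)-m(x)=y\cdot\nabla m(x)+\int_0^1(1-t)\,y^{T}\nabla^2m(x+ty)\,y\,dt$$

into $I_r(\varphi)$. Since $y\kappa_r(y)=-r^2\nabla\Psi_r(y)$, the first term contributes $r^2\int p\,\nabla m\cdot\nabla(\Psi_r*\varphi)$. The second contributes

$$\sum_{i,j}\int_0^1(1-t)\int\kappa_r(y)\,y_iy_j\,H_{ij}\big((1-t)y,-ty\big)\,dy\,dt,$$

where $H_{ij}(a,b)\triangleq\int\partial_i\partial_jm(z)\,\varphi(z+a)\,p(z+b)\,dz$. We have

$$\nabla_aH_{ij}=\int\partial_i\partial_jm(z-a)\,\nabla\varphi(z)\,p(z+b-a)\,dz,$$

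$$\nabla_bH_{ij}=\int\partial_i\partial_jm(z-b)\,\varphi(z+a-b)\,\nabla p(z)\,dz.$$

Near the origin, both are Hölder continuous of order $\beta-2$, with constant $C\|\varphi\|_{1,1}$.

Expand $H_{ij}$ at the origin. The linear terms integrate to zero because $\kappa_r(y)y_iy_j$ is even. The second contribution is therefore

$$\tfrac12\sigma r^2\int p\varphi\Delta m+O(r^{\beta+1}\|\varphi\|_{1,1}).$$

The same expansion of $H_{ii}(a,0)$ gives

$$\int p\,(\Psi_r*\varphi)\Delta m=\sigma\int p\varphi\Delta m+O(r^{\beta-1}\|\varphi\|_{1,1}),$$

and (14) follows.

Divide (14) by $r^2$ and let $r\to0$. Since $\alpha>2$ and $\Psi_r*\varphi\to\sigma\varphi$ in $\|\cdot\|_{1,1}$, we get $S(\varphi)=0$ for every Lipschitz $\varphi$ supported in the interior of $U_2$. In particular, the main term of (14) vanishes. Take $r=h$ and $\varphi=p\zeta w$, for which $\|\varphi\|_{1,1}\le C\|w\|_*$. ∎

For fixed functions $g,e,w$, compute $R_k(g,e;w)$ with $\mu_k'$ and $\mu_k''$ restricted to $U$, and subtract its expectation. Denote the result by $\xi_k(g,e;w)$. It is linear in the pair $(g,e)$, and linear in $w$. For a bounded linear functional $\Lambda$ on $V$, let

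$$D\Lambda\triangleq\sum t_\lambda^2\Lambda(\psi_\lambda)\psi_\lambda,$$

so that $\langle D\Lambda,w\rangle_*=\Lambda(w)$.

*Lemma 4:* Let $g\in V$ and $e\in L_2$ be random functions, jointly independent of $(\mu_k',\mu_k'')$. For nonrandom $w\in V$,

$$\mathbf E\,\xi_k(g,e;w)^2\le\frac C{N_1}\|w\|_*^2\,\sup_x\mathbf E\Big(|\nabla g(x)|^2+\ell^{-2}(e-g)^2(x)\Big).\tag{15}$$

Moreover,

$$\mathbf E\|D\xi_k(g,e;\cdot)\|_*^2\le C\,\mathbf E\big(\|\nabla g\|^2+\ell^{-2}\|e-g\|^2\big).\tag{16}$$

*Proof:* Let $X,X'$ be independent with distribution $\mu$, and write $G=G(X,X')$ for a kernel $G$. The variance of $\iint G\,d\mu_k'\,d\mu_k''$ is at most

$$N_1^{-1}\big(\mathbf E[\mathbf E(G|X)^2]+\mathbf E[\mathbf E(G|X')^2]\big)+N_1^{-2}\mathbf EG^2.$$

Suppose that $G(x,y)$ vanishes unless $x,y\in U$ and $|x-y|\le Ct$, where $t\ge h$. By the Cauchy–Schwarz inequality and $N_1t^d\ge1$, the variance is then at most $Ct^d\,\mathbf EG^2/N_1$.

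Apply this to the two terms of (6), with $t=\ell$ and $t=h$. Given $(g,e)$, the second moment of $\xi_k(g,e;w)$ is at most

$$\frac C{N_1}\Big[\ell^{-d-4}\sum_Q\int_Q(e-g)^2\int_Qw^2+h^{-4}\iint\kappa_h(x-y)\big(g(x)-g(y)\big)^2\big(w(x)-w(y)\big)^2dx\,dy\Big].$$

For (15), take expectations and use

$$\mathbf E(g(x)-g(y))^2\le|x-y|^2\sup_z\mathbf E|\nabla g(z)|^2,$$

followed by (10). For (16), put $w=\psi_\lambda$, multiply by $t_\lambda^2$, and sum. By (11),

$$\sum t_\lambda^2\psi_\lambda^2\le C\ell^2h^{-d},\qquad\sum t_\lambda^2\big(\psi_\lambda(x)-\psi_\lambda(y)\big)^2\le Ch^{2-d}\quad(|x-y|\le h).$$

Since $h^{-d}\le N_1$, (16) follows. ∎

*Proof of Theorem 1:* We first replace (7) by a recursion without boundary effects. Let $f_0$ equal $\int_Q\bar mp/\int_Qp$ on each cell $Q$. Then $\mathcal F(f_0-\bar m,\cdot)=0$. By (12), $|\nabla\bar m|\le C$, and hence $|f_0-\bar m|\le C\ell$.

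Let $\eta=f-f_0$ on the cells contained in $U_1$, and $\eta=0$ elsewhere. On such a cell, $f$ estimates $\mathbf E(Y\mid X\in Q)$ with mean square error at most $C/(n\ell^d)$. Therefore

$$\mathbf E\|\eta\|^2\le C\big((n\ell^d)^{-1}+h^{2\beta}\big).\tag{17}$$

Put $b(w)\triangleq\mathcal F(\eta,w)-\mathcal E(\bar m,\zeta w)$. By Lemma 3,

$$\|Db\|_*\le C(\ell^{-1}\|\eta\|+b_0).\tag{18}$$

Define $\tilde g_0=0$ and

$$\tilde g_k=\tilde g_{k-1}+\tau D\big[-\mathcal A(\tilde g_{k-1}-\bar m,\cdot)+b+\xi_k(\tilde g_{k-1},f_0+\eta;\cdot)\big].\tag{19}$$

The quantity $R_k(g,f;\psi_\lambda)$ involves only the $\sqrt d\,\ell$-neighborhood of the support of $\psi_\lambda$. If this neighborhood lies in $U_1$, its expectation for fixed $g$ and $f$ is

$$\mathcal F(f-g,\psi_\lambda)-\mathcal E(g,\psi_\lambda)=-\mathcal A(g-\bar m,\psi_\lambda)+b(\psi_\lambda).$$

Thus (7) and (19) update such a coefficient by the same rule.

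All supports have diameter $O(\ell)$, and $J\ell\to0$. By induction, for a suitable constant $C_1$, the coefficients of $g_k$ and $\tilde g_k$ agree whenever the support is at distance at most $C_1(J-k)\ell$ from $U_0$. We may therefore compute $m_n^*$ on $U_0$ from $\tilde g_J$.

By Lemma 2 and $\tau\to0$, the operator $Tg\triangleq g-\tau D\mathcal A(g,\cdot)$ is self-adjoint on $V$ and has norm at most $1-c\tau$. By linearity, $\tilde g_k=\bar m+u_k+v_k$, where

$$u_0=0,\qquad u_k=Tu_{k-1}+\tau D\xi_k(\bar m+u_{k-1},f_0;\cdot),$$

$$v_0=-\bar m,\qquad v_k=Tv_{k-1}+\tau Db+\tau D\xi_k(v_{k-1},\eta;\cdot).$$

We bound $u_k$ in each direction separately, and $v_k$ in norm.

For nonrandom $w\in V$,

$$\langle u_k,w\rangle_*=\tau\sum_{i=1}^k\xi_i(\bar m+u_{i-1},f_0;T^{k-i}w).$$

The summands are martingale differences, because each step uses new observations. Put

$$\gamma_i\triangleq\sup_x\mathbf E\big(|\nabla u_i(x)|^2+\ell^{-2}u_i(x)^2\big).$$

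By (15) and summation of a geometric series,

$$\mathbf E\langle u_k,w\rangle_*^2\le\frac{C\tau}{N_1}\Big(1+\max_{i<k}\gamma_i\Big)\|w\|_*^2.\tag{20}$$

By (11), the functionals $g\mapsto\partial_jg(x)$ and $g\mapsto\ell^{-1}g(x)$ on $V$ have squared norms at most $Ch^{-d}\le CN_1$. Hence (20) gives

$$\gamma_k\le C\tau\Big(1+\max_{i<k}\gamma_i\Big).$$

Since $\tau\to0$, induction shows that $\gamma_k\le1$ for all $k$.

Now take $w=t_\lambda^2\psi_\lambda$ in (20). The coefficient $u_{J,\lambda}$ of $u_J$ has second moment at most $Ct_\lambda^2/N_1$. At scale $t$, at most $Ct^{-d}$ supports meet $U_0$. Summing over these indices with $t_\lambda\ge s$, and using $d\ge2$, we obtain

$$\sum\mathbf Eu_{J,\lambda}^2\le Cs^{2-d}(\log N)/N_1.\tag{21}$$

For $v_k$, convexity gives

$$\|Tv+\tau Db\|_*^2\le(1-c\tau)\|v\|_*^2+(\tau/c)\|Db\|_*^2.$$

The noise term has conditional mean zero, and by (16) it adds at most $C\tau^2\,\mathbf E(\|v_{k-1}\|_*^2+\ell^{-2}\|\eta\|^2)$. With (18), for small $\tau$,

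$$\mathbf E\|v_k\|_*^2\le(1-c\tau/2)\,\mathbf E\|v_{k-1}\|_*^2+C\tau\big(\ell^{-2}\mathbf E\|\eta\|^2+b_0^2\big).$$

We have $\|v_0\|_*\le C/\ell$, $\|v_J\|\le\ell\|v_J\|_*$, and $h^\beta\le\ell b_0$. Iterating and using (17),

$$\mathbf E\|v_J\|^2\le C\big(e^{-c\log^2N}+(n\ell^d)^{-1}+\ell^2b_0^2\big).\tag{22}$$

By (12), the truncation of $\bar m$ at scale $s$ is within $Cs^\beta$ of $m$ on $U_0$. Truncation does not increase $\|v_J\|$. Thus (21) and (22) give

$$\mathcal R(m_n^*)^2\le C\Big(s^{2\beta}+\frac{s^{2-d}\log^4N}N+\frac1{n\ell^d}+\ell^2b_0^2\Big).\tag{23}$$

It remains to insert the parameters. Up to logarithms, $h=N^{-1/d}$. Since $\beta$ is arbitrarily close to $\alpha$, we may replace it by $\alpha$ and omit logarithms, at the cost of a factor $N^\epsilon$.

The first two terms of (23) become $N^{-2\alpha/(2\alpha+d-2)}$. With $b_0=\ell h^{\beta-2}$ and (5), the last two are bounded by a multiple of

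$$n^{-1}+n^{-4/(d+4)}N^{-2(\alpha-2)/(d+4)}.$$

This proves (8), which implies (9) for $\alpha\ge3$.

For (9) with $\alpha<3$, use $b_0=h^{\beta-1}$ and the modified $\ell$. With the same conventions,

$$\frac1{n\ell^d}\le C\frac{s^{2-d}}n,\qquad\ell^2h^{2\alpha-2}\le Cs^{2\alpha+((2\alpha-2)^2-4)/d}\le Cs^{2\alpha}.$$

Hence (9) follows from (23). ∎

The lower bounds use exact solutions of (4).

*Lemma 5:* Let $2<\alpha\le4$, $0<s\le1$, and $\delta=c_0s^{\alpha-1}$. Suppose that on $U$

$$p(x)\propto1+\delta P(x/s),\qquad4m(x)=x_1+\delta sW(x/s),$$

where $P$ and $W$ have $C^4$ norms at most $C_0$, and suppose that (4) holds. Then (2) holds if $c_0=c_0(C_0,K,d)$ is small enough.

*Proof:* Let $r\ge s$. The $\mu$-barycenter of $S_{z,r}$ is within $C\delta r$ of $z$, so

$$|A_rm(z)-m(z)|\le C\delta r\le Cc_0r^\alpha.$$

Let $r<s$, and put

$$F(y)=\big(m(z+y)-m(z)\big)\big(1+\delta P((z+y)/s)\big).$$

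Then $F(0)=0$, and $\Delta F(0)=0$ by (4). The cubic Taylor polynomial of $F$ therefore has mean zero over each centered ball. By Leibniz's rule, the fourth derivatives of $F$ are at most $C\delta s^{-3}$ for $|y|\le s$. Hence

$$|A_rm(z)-m(z)|\le Cc_0s^{\alpha-4}r^4\le Cc_0r^\alpha.\qquad∎$$

*Proof of Theorem 2:* In all examples $\mu(U)=1$, $Y\in\{-1,1\}$, and $|m|\le1/2$. For small $s$, choose a grid of $L$ disjoint cubes of side $s$ in $U_0$, with centers $z_i$, where $cs^{-d}\le L\le s^{-d}$.

We use Assouad's lemma in the following form (Tsybakov [16, theorem 2.12]). Let the laws of the data be indexed by $\omega\in\{-1,1\}^L$, and let the squared Hellinger distance be at most 1 whenever the indices differ in one coordinate. Then every estimate of $\omega$ has, for some $\omega$, at least $cL$ wrong coordinates in expectation.

In our families, the restriction of $m$ to the $i$th cube depends only on $\omega_i$. Its two versions have squared $L_2(\nu)$ distance at least $cs^{2\alpha+d}$, where $\nu$ is a fixed measure with $\mu\ge\nu/2$. Estimating $\omega_i$ by the version nearer to $\hat m$ then shows that $\sup\mathcal R(\hat m)^2\ge cs^{2\alpha}$.

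a) The bound $cn^{-1/2}$ follows from the two constant functions $m=\pm c_0n^{-1/2}$ with uniform $\mu$.

For the other term we use a smooth form of the coated spheres of Hashin and Shtrikman [17], which leave a uniform field undisturbed outside themselves. Put $s=N^{-1/(2\alpha+d-2)}$ and $\delta=c_0s^{\alpha-1}$. Fix a nonzero smooth $\theta$ supported in $(1/8,1/4)$, and let $u(t)=t+\delta\theta(t)$. Define $a(t)>0$ by

$$(\log a)'=\frac{(d-1)(u-tu')/t^2-u''}{u'},\qquad a(t)=1\quad(t\ge1/4).$$

The right side vanishes off the support of $\theta$. Thus $a$ is constant near zero, and $\sqrt{a(|x|)}-1$ has $C^4$ norm $O(\delta)$. With $t=|x|$,

$$\operatorname{div}\Big(a(t)\,\nabla\frac{u(t)x_1}t\Big)=\frac{x_1}t\Big[a'u'+a\Big(u''+\frac{d-1}tu'-\frac{d-1}{t^2}u\Big)\Big]=0.$$

Put $W_0(x)=\theta(|x|)x_1/|x|$ and $y_i=z_i+\omega_i(s/4,0,\dots,0)$, and define on $U$

$$p_\omega(x)\propto\prod_i\sqrt{a(|x-y_i|/s)},\qquad4m_\omega(x)=x_1+\delta s\sum_iW_0\big((x-y_i)/s\big).$$

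The $i$th perturbation lies inside the $i$th cube, and $\omega_i$ only translates it. Hence (4) holds, and the normalizing constant is $1+O(\delta)$ and independent of $\omega$. Also $|\nabla p_\omega|\le C\delta/s\to0$. By Lemma 5, these distributions belong to $\mathcal L_\alpha$.

The two positions of a perturbation have disjoint supports. Thus the two versions of $m$ on a cube have squared Lebesgue $L_2$ distance $c\delta^2s^{d+2}=c's^{2\alpha+d}$.

For neighboring indices, the squared Hellinger distance between the laws of one pair $(X,Y)$ is at most $C\delta^2s^d=Cc_0^2/N$. For small $c_0$, Assouad's lemma therefore applies, even if all $N$ observations are labeled. This proves a).

b) If $k_n\le n^{2\alpha/(2\alpha+d)}$, take $m=0$ and uniform $\mu$. Then $\mathcal R(m_n)^2=2^{-d}/k_n$, which suffices.

Otherwise, let $r$ be the radius of a ball of volume $k_n/n$. Then $r\to0$ and $r\ge cn^{-1/(2\alpha+d)}$. Put $s=2r$, $\delta=c_0s^{\alpha-1}$, and

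$$4m(x)=x_1+\delta s\sin(x_1/s),\qquad p(x)\propto\big(1+\delta\cos(x_1/s)\big)^{-1/2}.$$

Since $p^2\nabla m$ is constant, Lemma 5 applies, and the distribution belongs to $\mathcal L_\alpha$.

For $z\in U_0$ and $t\le s$, expansion in $\delta$ gives

$$4\big(A_tm(z)-m(z)\big)=\delta s\big[\sin(z_1/s)\,\Phi(t/s)+O(\delta)\big].$$

Here $z_1$ is the first coordinate of $z$, and $\Phi(v)$ is the mean over $y$ in the unit ball of

$$\cos(vy_1)-1+\tfrac12vy_1\sin(vy_1).$$

For $0<|x|\le1$,

$$\cos x-1+\tfrac x2\sin x=2\sin\tfrac x2\,\big(\tfrac x2\cos\tfrac x2-\sin\tfrac x2\big)<0.$$

Hence $\Phi\le-c$ on $[1/4,1]$.

Let $t_n$ be the distance from $z$ to its $(k_n+1)$st neighbor. Then $\mathbf E(m_n(z)\mid t_n)=A_{t_n}m(z)$. Since $p\to1$ uniformly, Chernoff's bound shows that $t_n\in[r/2,2r]$ except with probability $2e^{-ck_n}=o(r^\alpha)$. Therefore

$$|\mathbf Em_n(z)-m(z)|\ge cr^\alpha$$

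wherever $|\sin(z_1/s)|\ge1/2$. These points carry a fixed fraction of the mass of $U_0$, and b) follows.

c) Put $s=n^{-1/(2\alpha+d)}$. For the upper bound, average the responses in $S_{z,s}$, using zero if there are none. By (1) and (2), the mean square error at $z\in U_0$ is at most

$$Cs^{2\alpha}+\frac C{n\mu(S_{z,s})}.$$

Covering $U_0$ by cubes of diameter $s$ gives $\int_{U_0}\mu(dz)/\mu(S_{z,s})\le Cs^{-d}$. Thus the risk is $O(s^\alpha)$ on $\mathcal G_\alpha$.

For the lower bound on $\mathcal G_\alpha$, let $\mu$ be uniform on the centers $z_i$, and put $m(z_i)=c_0\omega_is^\alpha$. The left side of (2) is zero for $r<s$, and at most $2c_0s^\alpha$ otherwise.

For $\mathcal L_\alpha$ with $\alpha\le2$, take uniform $\mu$ and, as in [6],

$$m(x)=c_0s^\alpha\sum_i\omega_iW_0\big((x-z_i)/s\big).$$

The left side of (2) is at most $Cc_0s^\alpha\min\{1,(r/s)^2\}\le Cc_0r^\alpha$.

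In both families $\mu$ is fixed, so the unlabeled observations carry no information. The squared Hellinger distance between neighboring laws of the data is at most $Cc_0^2ns^{2\alpha+d}=Cc_0^2$. For small $c_0$, Assouad's lemma proves c). ∎
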